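# Game Redesign Without Changing the Target Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In game redesign, a designer alters bounded losses so that players with regret $O(T^\alpha)$, $\tfrac12\le\alpha<1$, play a target action profile in most of $T$ rounds. When the target already gives some player the worst possible loss, existing designs change the losses of the target itself. We determine how often the target must be missed if this is forbidden, for two or more players with at least two actions each. In general-sum games, the known rate $T^{(1+\alpha)/2}$ is still attainable unless every player has the worst loss, in which case the rate is linear. If the redesigned games must be zero-sum, exactly four rates occur: $T^\alpha$, $T^{(1+\alpha)/2}$, $T^{(2+\alpha)/3}$ and $T$. A designer who can only pay subsidies, and pays nothing at the target, attains a sublinear rate exactly when the target is a Nash equilibrium with at least one strictly worse unilateral deviation. Our designs are deterministic schedules. The matching lower bounds hold for all designers against coordinated players who see past games, and for all deterministic schedules against independent bandit algorithms.

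## 1 Introduction

Take rock-paper-scissors, and suppose a designer wants the row player to keep choosing Rock while the column player keeps choosing Paper. This is an instance of the game redesign problem of Ma, Wu and Zhu [8]. The players are no-regret learners. The designer may replace the game in every round, keeping the losses within their natural range $[L,U]$, and pays for changes at the profile that is played. The approach of [8] starts from two considerations:

1. The losses at the target profile $a^\dagger$ should stay as they are.
2. The target actions should be strictly dominant.

In our example these conflict, because the row player already receives the worst loss $U$ at the target. Known designs give up the first consideration. The boundary design of [8] shifts the target losses by a vanishing amount, and misses the target $O(T^{(1+\alpha)/2})$ times. Ma and Zhou [9] do the same for a single bandit player. Zhang et al. [13] steer learners to a pure equilibrium at the same rate, with a bonus that is paid at the equilibrium itself.

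We ask how far one can go by keeping the first consideration instead. Such a designer never pays for a successful round, and an audit of those rounds finds nothing. Dominance must then be abandoned altogether. We turn one player into a *watchdog*, who slightly prefers her target action when the others comply, and strongly prefers to deviate when they do not. Her deviations create rounds in which the others can be rewarded for complying.

Table 1 gives the optimal exponent $\beta$ for the expected number of missed rounds, $\Theta(T^\beta)$. There are $M$ players, of whom $m$ have target loss $U$. A zero-sum target has a *lone winner* if $m=M-1$. It has a *lone loser* if one player has loss $U$ and all others have loss $L$.

| Redesigned games | Target | $\beta$ |
|---|---|---|
| General-sum | $m=0$ | $\alpha$ |
| | $0<m<M$ | $(1+\alpha)/2$ |
| | $m=M$ | $1$ |
| Zero-sum | $m=0$ | $\alpha$ |
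| | $M\ge3$, $m\ge1$, no lone winner or loser | $(1+\alpha)/2$ |
| | $M\ge3$, lone winner or lone loser | $(2+\alpha)/3$ |
| | $M=2$, $m=1$ | $1$ |
| Subsidies only | strict Nash equilibrium | $\alpha$ |
| | non-strict Nash equilibrium with a strictly worse unilateral deviation | $(1+\alpha)/2$ |
| | any other target | $1$ |

*Table 1: Optimal exponents when the target losses may not be changed. Section 3 specifies the players used in the lower bounds.*

So in general-sum games with $m<M$, the rate of [8] can be had without touching the target. In zero-sum games, touching it is sometimes necessary for that rate. In rock-paper-scissors it is necessary for any sublinear rate.

The subsidy rows are a no-regret counterpart of a theorem of Monderer and Tennenholtz [10]: when players avoid weakly dominated actions, the profiles implementable at zero realized cost are the Nash equilibria. Han et al. [4] install equilibria with discrete rewards in one-shot games. The watchdog is related to inspection games [1] and to the use of one agent to police another in contract theory [7]. Our lone-loser design lets a player deviate occasionally on purpose, an idea that Legros and Matthews [6] used for budget-balanced partnerships. The lower bounds build on the duality argument of Hart and Schmeidler [5] and on Blackwell approachability [2].

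## 2 The Target-Preserving Redesign Problem

There are $M\ge2$ players. Player $i$ has a finite action set $\mathcal A_i$ with at least two actions, and $N=\sum_i|\mathcal A_i|$. The original game $\ell^o$ has losses in $[L,U]$, scaled so that $U-L=1$. We write
$$x=\ell^o(a^\dagger),\qquad m=|\{i:x_i=U\}|.$$
Player $i$ *complies* if $a_i=a_i^\dagger$ and *deviates* otherwise.

In round $t$ the designer commits to a game $\ell^t$. Without seeing it, the players choose a profile $a^t$, and player $i$ receives $\ell_i^t(a^t)$. As in [8], the designer pays at most $\eta\|\ell^o(a^t)-\ell^t(a^t)\|_p$. Let $C^T$ be the cumulative cost, and let $D^T$ be the number of *misses*, that is, rounds with $a^t\ne a^\dagger$.

**Definition 1.** A design is *target-preserving* if $\ell^t(a^\dagger)=x$ for all $t$.

All designs in this paper are target-preserving. We study three further restrictions on the games.

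- **General-sum.** All losses lie in $[L,U]$.
- **Zero-sum.** In addition, $\sum_i\ell_i^t(a)=0$ for every $a$. Here $\ell^o$ is zero-sum, and we assume $U+(M-1)L\le0\le L+(M-1)U$. This holds whenever both $L$ and $U$ occur in $\ell^o$, and it implies $L<0<U$. We write $c=-U/(M-1)\in[L,0)$.
- **Subsidies only.** $\ell_i^o(a)-P\le\ell_i^t(a)\le\ell_i^o(a)$ for a fixed $P\ge2$. Losses may fall below $L$. This is the payment model of [13].

In each case hits are free and each miss has bounded cost, so $C^T=O(D^T)$. Every upper bound on $\mathbf E[D^T]$ below is therefore also a bound on $\mathbf E[C^T]$. Asymptotic notation hides constants that do not depend on $T$.

## 3 Assumptions on the Players

The regret of player $i$ after $t$ rounds is
$$R_i^t=\max_{b\in\mathcal A_i}\sum_{s=1}^t\left[\ell_i^s(a^s)-\ell_i^s(b,a^s_{-i})\right].$$

**Assumption 1.** There are constants $K$ and $\alpha\in[\tfrac12,1)$ such that $\mathbf E[R_i^t]\le R:=KT^\alpha$ for all $i$ and all $t\le T$.

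If an algorithm has this guarantee at time $T$ against every adversary, then it has it at all earlier times, because the adversary can switch to constant losses. The bandit algorithm EXP3.P has it with $\alpha=\frac12$ against every adaptive adversary [3, Theorem 3.4].

Summation by parts shows that for every $b\in\mathcal A_i$ and all fixed weights $1\ge z_1\ge\dots\ge z_T\ge0$,
$$\mathbf E\sum_{t=1}^Tz_t\left[\ell_i^t(a^t)-\ell_i^t(b,a^t_{-i})\right]\le R.\tag{1}$$
We call this *comparing player $i$ with $b$*. The weights are $1$ unless stated otherwise. The upper bounds use nothing else about the players. They are attained by *schedules*: deterministic sequences of games fixed before play. Our schedules depend on $\alpha$ but not on $T$ or $K$.

In the lower bounds the designer may know $T$. We prove them in two settings.

- **Setting A.** The designer may be adaptive and randomized. The players see the games of past rounds, share randomness hidden from the designer, and satisfy Assumption 1.
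- **Setting B.** The designer uses a schedule. The players randomize independently and see only their own realized losses. Their algorithms may be chosen with the schedule in mind, but each must satisfy Assumption 1 against *every* adaptive adversary.

## 4 Redesign Algorithms

### 4.1 Targets That Need No Watchdog

The easy cases follow the constructions of [8, 9, 10].

**Proposition 1.** There is a schedule with $\mathbf E[D^T]=O(T^\alpha)$ in the general-sum and zero-sum cases if $m=0$, and in the subsidy case if $a^\dagger$ is a strict Nash equilibrium of $\ell^o$.

*Proof.* In the general-sum case, give player $i$ loss $x_i$ if she complies and $U$ otherwise. In the zero-sum case, at every miss give $U$ to the deviator of smallest index and $c$ to everyone else. In the subsidy case, give loss $L-1$ to the complying players at every miss, and change nothing else.

In each game the target actions are weakly dominant, and at every miss some player would save a positive constant by complying. Compare each player with her target action and add. ∎

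**Remark.** Dominance is useless when $x_i=U$ and losses are capped at $U$. If all target actions are weakly dominant, then $(b,a^\dagger_{-i})$ is a Nash equilibrium for every $b$. The players can stay there with no regret.

### 4.2 Algorithm: Watchdog Design

Fix a player $j$ as the watchdog. We give each profile a type $00$, $10$, $01$ or $11$. The first digit records whether some player other than $j$ deviates, and the second whether $j$ deviates. Let $n_{10},n_{01},n_{11}$ be the expected numbers of rounds of these types. Their sum is $\mathbf E[D^T]$.

**Lemma 2.** Let $h\in(0,1]$, and let $w_t,y_t>0$ be nonincreasing. Suppose each $\ell^t$ has the following properties.

1. For every $i\ne j$ the target action is weakly dominant. At every profile of type $11$, some $i\ne j$ would save at least $y_t$ by complying.
2. Relative to complying, every deviation of $j$ raises her loss by $w_t$ if all others comply, and lowers it by $h$ otherwise.

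Then
$$n_{11}\le\frac{MR}{y_T},\qquad n_{10}\le\frac{R+\sum_{t\le T}w_t}{h},\qquad n_{01}\le\frac{R+n_{11}}{w_T}.$$

*Proof.* Comparing each $i\neq j$ with $a_i^\dagger$ and adding gives $y_Tn_{11}\le MR$. Comparing $j$ with a non-target action gives $hn_{10}-\sum_tw_t\le R$. Comparing $j$ with $a_j^\dagger$ gives $w_Tn_{01}-hn_{11}\le R$. ∎

The middle comparison is the new step. It controls the other players through the watchdog's regret toward an action that the designer does *not* want played.

> **Algorithm 1: Watchdog Design**
>
> Choose $j$ with $x_j<U$, and let $w_t=(U-x_j)\,t^{-(1-\alpha)/2}$.
>
> - A player $i\ne j$ receives $x_i$ if all others comply. Otherwise she receives $L$ for complying and $U$ for deviating.
> - If all others comply, player $j$ receives $x_j$ for complying and $x_j+w_t$ for deviating. Otherwise she receives $U$ for complying and $L$ for deviating.

**Theorem 3.** If $m<M$, Algorithm 1 is a valid general-sum design with $\mathbf E[D^T]=O(T^{(1+\alpha)/2})$.

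*Proof.* All losses lie in $[L,U]$, and $\ell^t(a^\dagger)=x$. Lemma 2 applies with $h=y_t=1$. Both $\sum_tw_t$ and $R/w_T$ are $O(T^{(1+\alpha)/2})$. ∎

**Remark.** The only new loss value is $x_j+w_t$. As in the discrete design of [8], it can be replaced by an independent lottery between $x_j$ and $U$ with the same mean. This leaves the expectations in (1) unchanged.

### 4.3 Zero-Sum Design

With a balanced budget, the rewards $y_t$ and $h$ must come from other players. A lone winner forces $y_t$ to be small, and a lone loser forces $h$ to be small.

First suppose that $M\ge3$, $m\ge1$, and there is no lone loser. Some player has target loss $U$, so the other target losses average to $c$. They are not all $L$, hence $c>L$.

> **Algorithm 2: Zero-Sum Watchdog Design**
>
> Choose $j$ with $x_j<U$, and let $h=\min\{c-L,\,U-c\}$. Let $w_t=(U-x_j)t^{-\kappa}$, where $\kappa=(1-\alpha)/3$ if there is a lone winner and $\kappa=(1-\alpha)/2$ otherwise.
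>
> - Type $00$: the loss vector is $x$.
> - Type $01$: player $j$ receives $x_j+w_t$, and every other player receives $-(x_j+w_t)/(M-1)$.
> - Type $11$: let $k$ be the deviator of smallest index other than $j$. She receives $U$, and every other player receives $c$.
> - Type $10$: start from the rule for type $11$. Then add $h$ to the loss of $j$, and subtract $h$ from the loss of the first player outside $\{j,k\}$.

**Theorem 4.** Suppose $M\ge3$, $m\ge1$, and there is no lone loser. Then Algorithm 2 is a valid zero-sum design. It achieves $\mathbf E[D^T]=O(T^{(2+\alpha)/3})$ if there is a lone winner, and $\mathbf E[D^T]=O(T^{(1+\alpha)/2})$ otherwise.

*Proof.* Every loss vector sums to zero. For types $10$ and $11$, the entries lie in $[L,U]$ by the choice of $h$. For type $01$, each $i\ne j$ receives $U-y_t'$, where
$$y_t'=\frac{w_t+\sum_{k\ne j}(U-x_k)}{M-1}.$$
Each term in the numerator lies in $[0,1]$, and at least one of the $M$ terms is zero. Thus $0<y_t'\le1$, and the design is valid.

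Consider $i\neq j$. If a player of smaller index other than $j$ deviates, the action of $i$ has no effect. Otherwise deviating gives her $U$. So her target action is weakly dominant.

At a profile of type $11$, player $k$ would receive either $c$ or $U-y_t'$ by complying. Property 2 of Lemma 2 holds by construction, so the lemma applies with $y_t=\min\{y_t',U-c\}$. It gives
$$\mathbf E[D^T]=O\!\left(T^{1-\kappa}+\frac{T^\alpha}{w_Ty_T}\right).$$
Without a lone winner, $y_t$ is bounded below by a positive constant, and the bound is $O(T^{1-\kappa}+T^{\alpha+\kappa})$. With a lone winner, $y_t'=w_t/(M-1)$, and the bound is $O(T^{1-\kappa}+T^{\alpha+2\kappa})$. ∎

### 4.4 Lone-Loser Design

Now let $M\ge3$ and $x=(U,L,\dots,L)$. The valid loss vectors are exactly $(L,\dots,L)+v$, where $v$ is a probability vector. If player 1 still receives $U$ when she deviates alone, then everyone else receives $L$ and has no reason to react. The designer therefore pays player 1 a little for deviating. The target is then not even an equilibrium of the redesigned games.

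> **Algorithm 3: Lone-Loser Design**
>
> Let $z_t=\frac12t^{-(1-\alpha)/3}$. If some player $k\ge3$ deviates, put $v_k=1$ for the smallest such $k$. Otherwise $(v_1,v_2,v_3)$ is given by the following table.
>
> | | 2 complies | 2 deviates |
> |---|---|---|
> | **1 complies** | $(1,0,0)$ | $(\frac12,\ z_t^2,\ \frac12-z_t^2)$ |
> | **1 deviates** | $(1-z_t,\ z_t,\ 0)$ | $(1,0,0)$ |
>
> All other coordinates of $v$ are zero.

**Theorem 5.** If $M\ge3$ and there is a lone loser, Algorithm 3 is a valid zero-sum design with $\mathbf E[D^T]=O(T^{(2+\alpha)/3})$.

*Proof.* Every $v$ is a probability vector, so the design is valid. Complying is weakly dominant for the players $k\ge3$, and the first of them to deviate would save at least $\frac12$. Hence at most $2MR$ rounds, in expectation, have such a deviator. In those rounds the actions of players 1 and 2 have no effect.

For the remaining rounds, let $I^t_{00},I^t_{10},I^t_{01},I^t_{11}$ indicate the four cells of the table, with the first digit for player 1. Let $n_{10},n_{01},n_{11}$ be the corresponding expected counts. Three comparisons have the following per-round regrets:
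$$
\begin{aligned}
\text{(a) player 1 with } a_1^\dagger:&\quad \tfrac12I^t_{11}-z_tI^t_{10},\\
\text{(b) player 2 with a deviation}:&\quad z_tI^t_{10}-z_t^2I^t_{00},\\
\text{(c) player 2 with } a_2^\dagger:&\quad z_t^2I^t_{01}-z_tI^t_{11}.
\end{aligned}
$$
From (b), $z_Tn_{10}\le R+\sum_tz_t^2$. Adding (a) and (b) gives $n_{11}\le4R+2\sum_tz_t^2$. Adding them with the weights $z_t$ in (1) gives
$$\mathbf E\sum_tz_tI^t_{11}\le4R+2\sum_tz_t^3.$$
With (c), this yields $z_T^2n_{01}\le5R+2\sum_tz_t^3$. Finally, $\sum_tz_t^2=O(T^{(1+2\alpha)/3})$ and $\sum_tz_t^3=O(T^\alpha)$, so all three counts are $O(T^{(2+\alpha)/3})$. ∎

### 4.5 Subsidy Design

Suppose $a^\dagger$ is a Nash equilibrium of $\ell^o$, and some player $j$ has an action $s$ with
$$g:=\ell_j^o(s,a_{-j}^\dagger)-x_j>0.$$
Her remaining deviations $Q=\mathcal A_j\setminus\{a_j^\dagger,s\}$ may be tied with the target, and subsidies cannot make them worse. So $j$ watches the others through $s$, and the others watch her use of $Q$.

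> **Algorithm 4: Subsidy Design**
>
> Let $w_t=g\,t^{-(1-\alpha)/2}$ and $\gamma=1/(2M+1)$. For each player $i$:
>
> - If all others comply, she receives $x_i$, except that $j$ receives $x_j+w_t$ for playing $s$.
> - Otherwise she receives $L-2M\gamma+\gamma\varphi_i$, where $\varphi_i=0$ if she complies. If she deviates,
> $$\varphi_j=\begin{cases}-1&a_j=s,\\2M&a_j\in Q,\end{cases}\qquad\quad\varphi_i=\begin{cases}-1&a_j\in Q,\\1&a_j\notin Q\end{cases}\quad(i\ne j).$$

**Theorem 6.** If $a^\dagger$ is a Nash equilibrium of $\ell^o$ with a strictly worse unilateral deviation, then Algorithm 4 is a valid subsidy design with $\mathbf E[D^T]=O(T^{(1+\alpha)/2})$.

*Proof.* The first rule never raises a loss, because $a^\dagger$ is an equilibrium and $w_t\le g$. The second rule gives losses in $[L-1,L]$. So all subsidies lie in $[0,2]$.

Use the types of Section 4.2, and split $n_{01}=n_s+n_Q$ according to the action of $j$. Compare every player with her target action, and add the inequalities with coefficient $1$ for $j$ and $2$ for the others. If $d$ players other than $j$ deviate, a round contributes:

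- $\gamma(2d-1)\ge\gamma$, if $d\ge1$ and $a_j=s$;
- $\gamma(2M-2d)\ge\gamma$, if $d\ge1$ and $a_j\in Q$;
- $w_t$, if $d=0$ and $a_j=s$;
- a nonnegative amount otherwise.

Thus $\gamma n_{11}+w_Tn_s\le2MR$. Comparing $j$ with $s$ gives $\gamma n_{10}\le R+\sum_tw_t$.

Finally, compare one player $i\ne j$ with a deviation. Rounds counted by $n_Q$ contribute $\gamma$, hits contribute $0$, and other rounds contribute at least $-\gamma$. Hence $n_Q\le R/\gamma+n_{10}+n_{11}+n_s$. All four counts are $O(T^{(1+\alpha)/2})$. ∎

## 5 Lower Bounds

**Theorem 7.** Fix an instance and one of the three classes of games, and let $\beta$ be its exponent in Table 1. In each of Settings A and B there are constants $K,c_0>0$ with the following property. For all large $T$ and every target-preserving designer of that setting, some players of that setting have $\mathbf E[D^T]\ge c_0T^\beta$.

The proof reduces to a question about a single game. In this section, losses are scaled to lie in an interval of length one. For subsidies this changes only constants.

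Write $r_{i,b}(a)=\ell_i(a)-\ell_i(b,a_{-i})$. A distribution $\mu$ on profiles is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if $\mathbf E_\mu[r_{i,b}]\le\varepsilon$ for all $i,b$. A CCE is a $0$-CCE. Define
$$\delta_\ell(\varepsilon)=\max\{\mu(a\ne a^\dagger):\mu\text{ is an $\varepsilon$-CCE of }\ell\}.$$

**Lemma 8.** Let $\mathcal G$ be a compact convex set of games, and let $\varepsilon=T^{\alpha-1}$. Suppose $\delta_\ell(\varepsilon)\ge\delta$ for all $\ell\in\mathcal G$, where $\delta T\ge16$ and $T\ge16N^2$. In both settings, for every designer restricted to $\mathcal G$ there are players with $\mathbf E[D^T]\ge\delta T/8$. Their constant $K$ depends only on $N$.

The proof is in the appendix.

### 5.1 General Games

We first describe the dual of the linear program for $\delta=\delta_\ell(\varepsilon)$, following the idea of [5]. The program is feasible, since a Nash equilibrium exists. So there are multipliers $\lambda_{i,b}\ge0$, with sum $\Lambda$, such that
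$$\Phi(a):=\sum_{i,b}\lambda_{i,b}\,r_{i,b}(a)\ \ge\ \mathbf 1[a\ne a^\dagger]-\delta+\varepsilon\Lambda\qquad\text{for all }a.\tag{2}$$
Write $\lambda_{i,b}=\Lambda_i\sigma_i(b)$, where $\sigma_i$ is a mixed action. Then
$$\Phi(a)=\sum_i\Lambda_i\left[\ell_i(a)-\ell_i(\sigma_i,a_{-i})\right].$$
Under the product distribution $\sigma$, each summand has mean zero. Averaging (2) gives
$$\sigma(a\ne a^\dagger)+\varepsilon\Lambda\le\delta.\tag{3}$$

**Lemma 9.** Let $0<\varepsilon\le1$.

1. $\delta_\ell(\varepsilon)\ge\varepsilon$.
2. If some player saves $z\ge0$ by deviating from $a^\dagger$, then $\delta_\ell(0)\ge z/2$.
3. If no unilateral deviation from $a^\dagger$ raises the deviator's loss, then $\delta_\ell(0)=1$.
4. Suppose $b\ne a_i^\dagger$ is a best reply to $a_{-i}^\dagger$, and no other player can save more than $h\ge0$ by deviating from $(b,a_{-i}^\dagger)$. Then $\delta=\delta_\ell(\varepsilon)$ satisfies $h\delta^2\ge(1-\delta)\varepsilon$. In particular, $\delta\ge\sqrt\varepsilon/2$.

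Part 3 is a relative of Viossat's observation that a unique correlated equilibrium is quasi-strict [12].

*Proof.* (1) Mix a Nash equilibrium with a non-target profile of weight $\varepsilon$.

(2) Call the player $i$, and take a Nash equilibrium. If $i$ never complies in it, the miss probability is $1$. Otherwise complying is a best reply. Then the probability $q$ that another player deviates satisfies $(1-q)z\le q$, so $q\ge z/2$.

(3) Suppose $\delta_\ell(0)<1$, and use (2) with $\varepsilon=0$. Then $\Phi>0$ away from $a^\dagger$, and the hypothesis gives $\Phi(a^\dagger)\ge0$. Since $\mathbf E_\sigma\Phi=0$, the distribution $\sigma$ is the point mass at $a^\dagger$. But then, for any $i$ and $b\ne a_i^\dagger$,
$$\Phi(b,a_{-i}^\dagger)=\Lambda_i\left[\ell_i(b,a^\dagger_{-i})-\ell_i(a^\dagger)\right]\le0,$$
a contradiction.

(4) Evaluate (2) at $a=(b,a_{-i}^\dagger)$. The summand of player $i$ is at most zero. Each $j\ne i$ complies at $a$, and by (3), $\sigma_j$ deviates with probability at most $\delta$. So her summand is at most $\Lambda_j\delta h$. By (3) again,
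$$1-\delta\le\Lambda\delta h\le h\delta^2/\varepsilon.$$
Taking $h=1$ shows that $\delta\ge\frac12$ or $\delta^2\ge\varepsilon/2$. ∎

### 5.2 Zero-Sum Games

**Lemma 10.** Let $\ell$ be zero-sum with losses in $[L,U]$ and $\ell(a^\dagger)=x$. Let $0<\varepsilon\le\frac14$.

1. If there is a lone loser, then $\delta_\ell(\varepsilon)\ge\varepsilon^{1/3}/2$.
2. If there is a lone winner, then $\delta_\ell(\varepsilon)\ge\varepsilon^{1/3}/3$.
3. If $M=2$ and $m=1$, then $\delta_\ell(0)\ge\frac34$.

*Proof.* **(1)** Let $i$ be the loser, and let $\delta=\delta_\ell(\varepsilon)$. Since $x_i=U$, she has a best reply $b\ne a_i^\dagger$ to $a^\dagger_{-i}$. Put $a=(b,a_{-i}^\dagger)$ and $z=U-\ell_i(a)$. By Lemma 9(2), $z\le2\delta$.

The zero-sum condition gives $\sum_{j\ne i}(\ell_j(a)-L)=z$, so no other player can save more than $z$ at $a$. Lemma 9(4) now gives $2\delta^3\ge(1-\delta)\varepsilon$. Hence $\delta\ge\frac12$ or $\delta^3\ge\varepsilon/4$.

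**(2)** Let $j$ be the winner and $B$ the set of other players. Put $\zeta=(\varepsilon/2)^{1/3}\le\frac12$.

For a mixed action $\tau$ of $j$, let $G_\tau$ be the induced game among $B$. Let $G'_\tau$ be the same game with all losses at $a_B^\dagger$ raised to $U$. By Lemma 9(3), $G_\tau'$ has a CCE that puts no mass on $a_B^\dagger$.

For distributions $\nu,\mu$ on the profiles of $B$, define
$$\theta=\max\{0,\ \zeta-\nu(a_B\ne a_B^\dagger)\},\qquad\xi=(1-\theta)\nu+\theta\mu.$$
Consider the following three requirements on $(\tau,\nu,\mu)$:

- $\tau$ is a best reply of $j$ to $\xi$;
- $\nu$ is a CCE of $G_\tau$;
- $\mu$ is a CCE of $G'_\tau$ with $\mu(a_B^\dagger)=0$.

They define a correspondence on a product of simplices, with nonempty convex values and a closed graph. By Kakutani's theorem, all three can be met at once. Let $\pi=\tau\times\xi$. Player $j$ has no positive regret under $\pi$.

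If $\theta=0$, then $\pi$ is a CCE that misses with probability at least $\zeta$, which suffices. So assume $\theta>0$. Then
$$\rho:=\xi(a_B\ne a_B^\dagger)=\zeta-\theta\,\nu(a_B\ne a_B^\dagger)\in[\zeta/2,\ \zeta].$$
Let $q=1-\tau(a_j^\dagger)$, and let
$$\Gamma=\ell_j(\tau,a_B^\dagger)-x_j=\sum_{i\in B}\left(U-\ell_i(\tau,a_B^\dagger)\right).$$
The equality is the zero-sum condition. Every summand is nonnegative, so $G_\tau$ and $G'_\tau$ differ by at most $\Gamma$, and only at $a_B^\dagger$. Since $\mu$ avoids that profile, it is a $\Gamma$-CCE of $G_\tau$. Thus $\pi$ is a $\theta\Gamma$-CCE of $\ell$.

Against $\xi$, the action $\tau$ is at least as good as complying. Hence $(1-\rho)\Gamma\le\rho q$, and $\Gamma\le2\zeta q$. Therefore $\pi$ is a $2\zeta^2q$-CCE, and it misses with probability at least $\max\{\zeta/2,q\}$.

Now give $\pi$ weight $\zeta/\max\{\zeta,q\}$, and give the remaining weight to a Nash equilibrium of $\ell$. The mixture has regret at most $2\zeta^3=\varepsilon$. It misses with probability at least $\zeta/2\ge\varepsilon^{1/3}/3$.

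**(3)** Say $x_1=U$, and put $u=U-\ell_1\ge0$. Player 1 maximizes $u$, player 2 minimizes it, and $u(a^\dagger)=0$. Let $(\tau_1,\tau_2)$ be an equilibrium, with value $V$.

If $V=0$, then $(b,\tau_2)$ is an equilibrium for every $b$, so $\delta_\ell(0)=1$. Otherwise let $q_i=\tau_i(a_i^\dagger)$. We may assume that both are positive, so each target action yields $V$ against the opposing strategy. The row and column of $a^\dagger$ meet in a zero entry, and all entries are nonnegative. Hence $V\ge q_1V+q_2V$. It follows that the target has probability $q_1q_2\le\frac14$. ∎

*Proof of Theorem 7.* In each class, the valid target-preserving games form a compact convex set. We apply Lemma 8 with the following bounds, each uniform over that set.

- For $\beta=\alpha$, use Lemma 9(1).
- For $\beta=(1+\alpha)/2$, some player has a non-target best reply at $a^\dagger$ in every valid game. Either her target loss is $U$, or she has a tied deviation that subsidies can only improve. Use Lemma 9(4).
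- For $\beta=(2+\alpha)/3$, use Lemma 10(1) or 10(2).
- For $\beta=1$, use Lemma 9(3) in the general-sum case and Lemma 10(3) in the zero-sum case. In the subsidy case, use Lemma 9(2) if $a^\dagger$ is not an equilibrium of $\ell^o$, and Lemma 9(3) if all unilateral deviations are tied.

With $\varepsilon=T^{\alpha-1}$, the quantities $T\varepsilon$, $T\varepsilon^{1/2}$, $T\varepsilon^{1/3}$ and $T$ are the claimed rates. ∎

## 6 Examples

We take $\alpha=\frac12$, as for EXP3.P, and state losses in their original units.

**Rock-paper-scissors.** The target (Rock, Paper) has losses $(1,-1)$. With the column player as watchdog, Algorithm 1 produces Table 2. It has $O(T^{3/4})$ expected misses and cost, as does the boundary design of [8]. The table is not zero-sum, and by Theorem 7 this cannot be repaired. A successful designer can preserve the target losses or the zero-sum property, but not both.

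| | Paper | Rock or Scissors |
|---|---|---|
| **Rock** | $1,\ -1$ | $-1,\ -1+2t^{-1/4}$ |
| **Paper or Scissors** | $1,\ 1$ | $1,\ -1$ |

*Table 2: The watchdog design for rock-paper-scissors.*

**Volunteer's dilemma.** In the version used in [8], everyone receives the worst loss when nobody volunteers. A malicious designer with this target has $m=M$, and cannot guarantee success without changing the target losses.

**Odd one out.** Three players each show one side of a coin, and all losses are zero if the sides agree. Otherwise the odd player collects one unit from each of the others. A target with losses $(-2,1,1)$ has a lone winner. If the odd player pays instead, the corresponding target has a lone loser. In both games the optimal number of misses for zero-sum, target-preserving designs is $\Theta(T^{5/6})$. Dropping either restriction gives $O(T^{3/4})$.

## 7 Conclusion and Future Work

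We determined the optimal number of misses for target-preserving redesign in general-sum games, in zero-sum games, and with subsidies only. The designs exploit a player's regret toward actions that the designer does not want played, which lets them succeed where dominance cannot.

Our lower bounds concern misses, and the cost can be smaller in particular games. They also leave open whether an adaptive or randomized designer can do better when the players are known to run independent bandit algorithms with worst-case guarantees. Another question is which exponents arise when the loss vectors must lie in a general polytope.

## References

[1] R. Avenhaus, B. von Stengel, and S. Zamir. Inspection games. In *Handbook of Game Theory*, vol. 3, 2002.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[3] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

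[4] B. Han, Y. Wu, S. Cheng, and X. Zhu. The game changer problem: Controlling equilibria with discrete rewards. arXiv:2606.29012, 2026.

[5] S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 1989.

[6] P. Legros and S. Matthews. Efficient and nearly-efficient partnerships. *Review of Economic Studies*, 1993.

[7] C.-T. Ma. Unique implementation of incentive contracts with many agents. *Review of Economic Studies*, 1988.

[8] Y. Ma, Y. Wu, and X. Zhu. Game redesign in no-regret game playing. arXiv:2110.11763, 2021.

[9] Y. Ma and Z. Zhou. Adversarial attacks on adversarial bandits. *ICLR*, 2023.

[10] D. Monderer and M. Tennenholtz. k-Implementation. *Journal of Artificial Intelligence Research*, 2004.

[11] B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *The Knowledge Engineering Review*, 2017.

[12] Y. Viossat. Is having a unique equilibrium robust? *Journal of Mathematical Economics*, 2008.

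[13] B. H. Zhang, G. Farina, I. Anagnostides, F. Cacciamani, S. McAleer, A. Haupt, A. Celli, N. Gatti, V. Conitzer, and T. Sandholm. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

## A Additional Proofs

*Proof of Lemma 8, Setting A.* We use Blackwell's argument [2]. Let $r(a,\ell)\in[-1,1]^N$ be the vector of the regrets $r_{i,b}(a)$ in the game $\ell$. Put
$$Z_t=\sum_{s\le t}\left(r(a^s,\ell^s)-\varepsilon\mathbf 1\right),$$
and let $Z_t^+$ be its coordinatewise positive part.

For every $\ell\in\mathcal G$, some distribution $\mu$ with miss probability at least $\delta$ satisfies
$$\left\langle Z_{t-1}^+,\ \mathbf E_{a\sim\mu}\,r(a,\ell)-\varepsilon\mathbf 1\right\rangle\le0.$$
The left side is affine in each of $\mu$ and $\ell$. By the minimax theorem, a single distribution $\mu_t$ with miss probability at least $\delta$ satisfies the inequality for all $\ell\in\mathcal G$. The players draw $a^t$ from $\mu_t$, so $\mathbf E[D^T]\ge\delta T$.

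We have $\|Z_t^+\|_2^2\le\|Z_{t-1}^++r(a^t,\ell^t)-\varepsilon\mathbf 1\|_2^2$, and the cross term has nonpositive expectation. Thus $\mathbf E\|Z_t^+\|_2^2\le4Nt$. It follows that $\mathbf E[R_i^t]\le T^\alpha+2\sqrt{NT}$ for all $t\le T$. ∎

*Proof of Lemma 8, Setting B.* The players follow a script and fall back on a standard algorithm if it fails. This is a familiar device (see, e.g., [11]), which we adapt to bandit feedback.

**The script.** Draw profiles $\bar a^t$ independently from $\varepsilon$-CCEs of the games $\ell^t$, each with miss probability at least $\delta$. For a fixed pair $(i,b)$, Kolmogorov's inequality shows that some prefix has regret above $T^\alpha+2\sqrt{NT}$ with probability at most $1/(4N)$. By Chebyshev's inequality, there are fewer than $\delta T/2$ misses with probability at most $4/(\delta T)\le\frac14$. Fix a script for which none of these events occurs, and let $\bar D\ge\delta T/2$ be its number of misses.

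**The algorithm of player $i$.** She *explores* each action other than $\bar a_i^t$ with probability $T^{-1/2}$, and otherwise plays $\bar a_i^t$. Call an action $b$ *surprising* in round $t$ if its loss differs from $\ell_i^t(b,\bar a^t_{-i})$. Whenever the action she plays is surprising, she adds the reciprocal of its probability to a counter. Once the counter exceeds $H=2MN^2\sqrt T$, she switches permanently to a fresh copy of EXP3.P.

**Regret against any adversary.** Before the switch, the conditional expected increment of the counter equals the number of surprising actions. The counter never exceeds $H+\sqrt T$. This therefore bounds the expected number of rounds before the switch that have a surprising action.

She explores in at most $N\sqrt T$ rounds in expectation. In a round with neither a surprising action nor her own exploration, her regret toward each action equals that of the script. In any other round it differs by at most $2$. So her expected regret on any prefix is at most
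$$T^\alpha+2\sqrt{NT}+2\left(H+\sqrt T+N\sqrt T\right),$$
plus the $O(\sqrt{TN\log N})$ regret of EXP3.P. Since $M\le N$ and $\alpha\ge\frac12$, this is at most $KT^\alpha$ for some $K$ depending only on $N$.

**Joint play.** Couple the actual run with one in which nobody ever switches. In that run, a player has a surprising action only when another player explores. This has probability at most $N/\sqrt T$ per round, so each final counter has mean at most $N^2\sqrt T$. By Markov's inequality and a union bound, with probability at least $\frac12$ no counter exceeds $H$, and the two runs coincide.

Of the $\bar D$ scripted misses, at most $N\bar D/\sqrt T\le\bar D/4$ involve exploration in expectation. Therefore
$$\mathbf E[D^T]\ge\bar D/2-\bar D/4\ge\delta T/8.\qquad∎$$
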